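# Convergence and Oscillation of Cooperative Multiagent Learning Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic signals that learn their timings separately can be modelled as one stochastic approximation whose coordinates belong to different agents. Sen and Bhatnagar [1] study such a system through a sup-norm contraction. They also point to cooperativity of the mean drift as a general reason to expect convergence. This paper determines how far cooperativity can replace contraction when the step sizes are of order $n^{-\omega}$, $1/2<\omega\le1$, and the noise is nondegenerate. We construct a strictly cooperative, nonexpansive, two-agent $C^1$ system with Gaussian noise whose iterates almost surely oscillate forever for every $\omega\le2/3$. We then show that the example is optimal. For every Lipschitz drift that is uniformly cooperative along a connected graph, bounded iterates almost surely approach the set of equilibria, and they converge to one point if $\omega>2/3$. For drifts with an $\alpha$-Hölder derivative, the exact threshold is $2/(3+\alpha)$.

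## 1 Introduction

Stacking the Q-values of all junctions of a road network gives a recursion of the form
$$x_{n+1}=x_n+a(n)\,[h(x_n)+M_{n+1}],\qquad x_n\in\mathbb R^d. \tag{1}$$
In [1] the drift is $h(x)=F(x)-x$, where $F$ is a sup-norm contraction of modulus $\beta<1$. Section 4.2 of that paper considers drifts with positive cross-derivatives and recalls Hirsch's theorem [2] on the generic convergence of the ODE $\dot x=h(x)$. This suggests an improvement: keep the Lipschitz and step-size assumptions of [1], and replace contraction by cooperativity. We find exactly which power-law step sizes allow it. As in [1], the drift is a fixed map. We do not model its dependence on the agents' exploration.

The closest earlier results are those of Benaïm [3] and Benaïm and Faure [4]. For continuously differentiable cooperative irreducible drifts and nondegenerate noise, [4] shows that the limit set is almost surely an ordered arc of equilibria, possibly a single point. We go further in two ways. First, we determine when the arc can be nontrivial. Second, we exclude cycles and chaos without differentiability. This matters for drifts containing minima or maxima, as Bellman operators do, because the arguments of [3, 4] linearize the flow.

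For nonexpansive $F$, Bravo and Cominetti [5] prove convergence under a condition that reads $\omega>2/3$ for power-law steps; see [6] for recent last-iterate bounds. Our example shows that this exponent cannot be lowered in the sup norm. Our convergence theorem does not assume nonexpansiveness, so its ODE may have periodic or chaotic orbits.

The example uses noise-induced drift along a set of equilibria, an effect studied by Katzenberger [7]. The convergence proof follows the principle, due to Pemantle [8] and used in [3, 4], that noise expels the iterates from unstable sets. The new step is to measure instability by the duration of the orbit segment that a point dominates coordinatewise. This needs no derivatives.

The argument has three parts:

- First, we state the results and construct the two-agent example.
- Second, we develop order estimates for a general cooperative flow and probability estimates for (1).
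- Finally, we combine them to prove convergence for every exponent not excluded by the example.

## 2 Modelling and Convergence

### 2.1 Modelling the learning system

Throughout, $|\cdot|$ is the sup norm, superscripts denote coordinates, and $\mathbf 1=(1,\dots,1)$. Inequalities, suprema and infima of vectors are coordinatewise. We write $x\ll y$ if $x^i<y^i$ for every $i$. An equilibrium is a zero of $h$. The recursion (1) is adapted to a filtration $(\mathcal F_n)$, and we assume the following.

**(A1)** The map $h$ is Lipschitz.

**(A2)** The steps are deterministic, and $a(n)(n+1)^\omega$ lies between two positive constants for some $\omega\in(1/2,1]$.

**(A3)** For some constant $B$,
$$E[M_{n+1}\mid\mathcal F_n]=0,\qquad E[e^{|M_{n+1}|^2/B}\mid\mathcal F_n]\le B,\qquad \Sigma_n:=E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]\succeq I/B .$$

**(A4)** Almost surely, $\sup_n|x_n|<\infty$.

**(A5)** There are $\delta>0$ and a strongly connected loopless directed graph on $\{1,\dots,d\}$, with adjacency matrix $A$, such that for $k\ne i$, increasing $x^k$ by $r\ge0$ increases $h^i(x)$ by at least $\delta A_{ik}r$.

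Assumptions (A1)–(A4) imply those with the same labels in [1]. For the complete graph, (A5) is a uniform version of the cooperativity condition there.

Some nondegeneracy of the noise is necessary. Smale's construction [12] places arbitrary dynamics on an invariant hyperplane of a cooperative system, and noise parallel to that hyperplane never leaves it.

### 2.2 Convergence thresholds

**Theorem 1.** *Let $0\le\alpha<1$. There is an increasing, sup-norm nonexpansive $C^1$ map $F:\mathbb R^2\to\mathbb R^2$, with $\alpha$-Hölder derivative if $\alpha>0$, such that $h(x)=F(x)-x$ has both cross-derivatives at least $1/4$ and the following holds. Take*
$$\tfrac12<\omega\le\frac2{3+\alpha},\qquad a(n)=(n+1)^{-\omega},$$
*independent standard Gaussian noise, and any $x_0$. Then almost surely the iterates are bounded and their limit set is the whole segment $\{(s,s):|s|\le1\}$.*

**Theorem 2.** *Under (A1)–(A5), the following hold almost surely.*

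*(a) $h(x_n)\to0$.*

*(b) If $\omega>2/3$, then $x_n$ converges to an equilibrium.*

*(c) If $h$ has a locally $\alpha$-Hölder derivative, $0<\alpha\le1$, and $\omega>2/(3+\alpha)$, then $x_n$ converges to an equilibrium.*

The example satisfies (A1)–(A5), so both thresholds are exact, including their endpoints. It also shows that the contraction argument of [1] cannot be extended to $\beta=1$, even with strict cooperativity and bounded iterates.

### 2.3 Example of a two-agent system that oscillates forever

We prove Theorem 1. Put $u=x^1-x^2$, $s=(x^1+x^2)/2$ and $L(u)=\log\log(1/|u|)$. Choose an even, compactly supported function $g$, smooth away from $0$, with $g(0)=0$ and
$$g(u)=c\,|u|^{1+\alpha}\,\frac{\sin L(u)}{L(u)}\qquad\text{for small }u\ne0 .$$
Near $0$ we have $g'=O(|u|^\alpha/L(u))$ and $g''=O(|u|^{\alpha-1})$. Thus $g$ is $C^1$, and $g'$ is $\alpha$-Hölder when $\alpha>0$. Scale $g$ so that $|g'|\le1/8$, with $c>0$.

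Choose a smooth odd function $f$ that vanishes on $[-1,1]$ and is positive on $(1,\infty)$, with $0\le f'\le1/4$ and $f''$ bounded. Define
$$F(x)=\big(s+g(u)-f(s)\big)\mathbf 1 .$$
The entries of $DF$ are $\frac12\pm g'-\frac12f'\ge\frac14$, and its row sums are $1-f'\le1$. This gives the stated properties of $F$. The recursion becomes
$$u_{n+1}=(1-a(n))u_n+a(n)\zeta_{n+1},\qquad s_{n+1}=s_n+a(n)[g(u_n)-f(s_n)+\zeta'_{n+1}],$$
where $\zeta=M^1-M^2$ and $\zeta'=(M^1+M^2)/2$.

*Boundedness.* Since $a(0)=1$, the variable $u_n$ is centered Gaussian for $n\ge1$. Its variance satisfies $V_{n+1}=(1-a(n))^2V_n+2a(n)^2$. As $\omega<1$, this gives $V_n/a(n)\to1$, so $u_n\to0$ almost surely.

The series $\sum a(n)\zeta'_{n+1}$ converges almost surely. Add its tail $\sum_{k\ge n}a(k)\zeta'_{k+1}$ to $s_n$. For each $\varepsilon>0$ and all large $n$, the resulting sequence moves toward zero by at least a constant times $a(n)$, without overshooting, whenever it lies outside $[-1-\varepsilon,1+\varepsilon]$. Hence $\limsup|s_n|\le1$.

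*Oscillation.* Let $L_n=L(\sqrt{a(n)})=\log\log(n+1)+\log(\omega/2)$. For fixed $z\ne0$ we have $L(z\sqrt{V_n})-L_n\to0$. Also $L(u)\ge L_n-\log2$ for $0<|u|\le a(n)^{1/4}$, and $P(|u_n|>a(n)^{1/4})$ decays faster than any power of $n$. Dominated convergence gives
$$E\,g(u_n)=\frac{a(n)^{(1+\alpha)/2}}{L_n}\,\big(c'\sin L_n+o(1)\big),\qquad c'>0 .$$

Let $I$ run through the successive maximal intervals of integers on which $\sin L_n\ge1/2$. Each late interval contains some $[N,N^2]$ with $N\to\infty$. Since $\omega(3+\alpha)/2\le1$, the sum $Y_I=\sum_{n\in I}a(n)g(u_n)$ satisfies
$$E\,Y_I\ge c''\sum_{n=N}^{N^2}\frac1{n\log\log n}\longrightarrow\infty .$$
On the other hand,
$$\Big|\frac{\partial Y_I}{\partial\zeta_{k+1}}\Big|\le\frac{a(k)}8\sum_{n>k}a(n)\prod_{k<i<n}(1-a(i))\le\frac{a(k)}8 .$$
The Gaussian Poincaré inequality bounds $\operatorname{Var}Y_I$ by $\sum_k a(k)^2<\infty$. Thus $P(Y_I\ge3)\to1$, and almost surely $Y_I\ge3$ for infinitely many $I$.

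If $s_n\le1$ throughout a late interval of this kind, then $f(s_n)\le0$ there, and $s_n$ increases by at least $3-o(1)$ across it. This contradicts $\limsup|s_n|\le1$. Hence $\limsup s_n=1$. The intervals with $\sin L_n\le-1/2$ give $\liminf s_n=-1$ in the same way. Since $s_{n+1}-s_n\to0$, every point of the segment is a limit point. ∎

## 3 General Cooperative Model

### 3.1 Order properties of the flow

From now on (A1)–(A5) hold. By multiplying $a(n)$ by a constant and dividing $h$ and $M$ by it, we may assume that $h$ is $\frac12$-Lipschitz. The substitution $x\mapsto-x$ preserves the assumptions, so every statement below has a *mirror image* with the order reversed.

Let $\varphi_t$ be the flow of $h$, let $\varphi=\varphi_1$, and call $v(x)=|h(x)|$ the speed at $x$. For $|t|\le1$, Gronwall's inequality gives
$$|\varphi_tx-\varphi_ty|\le2|x-y|,\qquad v(\varphi_tx)\le2v(x),\qquad |\varphi_tx-x-th(x)|\le\tfrac12t^2v(x). \tag{2}$$
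In particular, fixed points of $\varphi$ are equilibria.

For $x\le y$, changing one coordinate at a time gives
$$h(y)-h(x)\ge(\delta A-I/2)(y-x). \tag{3}$$
Small Euler steps therefore preserve order. In the limit, $\varphi_ty-\varphi_tx\ge e^{t(\delta A-I/2)}(y-x)$ for $t\ge0$. By strong connectivity, there is $m\in(0,1)$ such that
$$\varphi y-\varphi x\ge m|y-x|\mathbf 1,\qquad \varphi_ty-\varphi_tx\ge e^{-t/2}(y-x)\qquad(x\le y,\ t\ge0). \tag{4}$$

Call $b$ a *floor with margin* $r>0$ if $\varphi b\ge b+r\mathbf 1$. A sequence that starts above $b$ and satisfies $|Z_{k+1}-\varphi Z_k|\le r$ stays above $b$ forever. A *ceiling* is the mirror image of a floor.

### 3.2 Orbit segments with mixed velocities

Call $x$ *mixed* if $v(x)>0$ and $h(x)$ has one coordinate at least $mv(x)/4$ and another at most $-mv(x)/4$. For a point $y$, write $y(s)=\varphi_sy$.

**Lemma 3.**

*(a) If $x$ is not mixed, then $h(\varphi_tx)\ge\frac m2e^{-t/2}v(x)\mathbf 1$ for all $t\ge1$, or the mirror image holds.*

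*(b) Suppose $y(s)$ is mixed and $z\ge y(s)$ for all $s$ in a closed interval $I$ of length $w$. Then, with $c_0=m^3/32$,*
$$\varphi z\ge y(s+1)+c_0\min(w,1)\,v(y(s))\,\mathbf 1\qquad(s\in I).$$

*Proof.* (a) Write $v=v(x)$, and suppose by symmetry that $h(x)\ge-(mv/4)\mathbf 1$. The positive part of $h(x)$ has norm $v$ and lies within $mv/4$ of $h(x)$. By (2) and (4),
$$\varphi(x+rh(x))\ge\varphi x+\tfrac12rmv\mathbf 1\qquad(r>0).$$
Since $\varphi_rx=x+rh(x)+o(r)$, letting $r\downarrow0$ gives $h(\varphi x)\ge\frac12mv\mathbf 1$. The second inequality of (4), applied to the same difference quotients, covers later times.

(b) Put $\tau=m\min(w,1)/4$. One of $s\pm\tau$ lies in $I$. By (2), for that sign some coordinate of $y(s\pm\tau)-y(s)$ is at least $(\tau m/4-\tau^2/2)v(y(s))\ge\tau m\,v(y(s))/8$. This bounds $|z-y(s)|$ from below. Now apply (4). ∎

The next lemma shows that a long mixed segment that does not slow down produces a floor or a ceiling.

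**Lemma 4.** *There are an integer $W$ and $c_1>0$ with the following property. Suppose $y(s)$ is mixed on $[0,W]$ and $v(y(k))\ge v(y)/4$ for $k=1,\dots,W$. Then for some integers $0\le k<l\le W$, either $\sup_{k\le s\le l}y(s)$ is a floor or $\inf_{k\le s\le l}y(s)$ is a ceiling, with margin $c_1v(y)$.*

*Proof.* Put $v=v(y)$ and $c_1=c_0/16$. The speed is at least $v/8$ on $[0,W]$. For any integers $k<l$ in this range, Lemma 3(b) shows that $b=\sup_{k\le s\le l}y(s)$ satisfies
$$\varphi b\ge y(s)+2c_1v\mathbf 1\qquad(k+1\le s\le l+1). \tag{5}$$
It remains to choose $k,l$ so that $\varphi b\ge y(s)+c_1v\mathbf 1$ on $[k,k+1]$.

Suppose $|y(l)-y|\ge3v/m$ for some integer $l\le W$. After passing to the mirror image if necessary, some coordinate has increased by this amount. Take $k=0$. By (4) and (2), $\varphi b\ge y(1)+3v\mathbf 1\ge y(s)+v\mathbf 1$ for $0\le s\le1$.

Otherwise $y(0),\dots,y(W)$ lie in a cube of side $6v/m$. If $W$ is large in terms of $m$ and $d$, two of them satisfy $|y(k)-y(l)|\le c_1v/2$ with $k<l$. Then $|y(k+s)-y(l+s)|\le c_1v$ for $0\le s\le1$, and (5) finishes the proof. ∎

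Fix this $W$. We next show that the duration of a dominated mixed segment grows geometrically, even under perturbation.

**Lemma 5.** *There is $c_2\in(0,1)$ with the following property. Let $0<w\le W$, and suppose $y(s)$ is mixed and $z\ge y(s)$ on $[0,w]$. If*
$$|z'-\varphi z|+|y'-\varphi y|\le c_2w\,v(y),$$
*then $z'\ge\varphi_sy'$ for $0\le s\le(1+c_2)w$.*

*Proof.* Put $\bar s=\min(s,w)$. Lemma 3(b) and (2) give
$$z'\ge y(\bar s+1)+\big(c_02^{-W}/W-c_2\big)w\,v(y)\mathbf 1,\qquad |\varphi_sy'-y(\bar s+1)|\le2^{2W+2}c_2w\,v(y).$$
Choose $c_2$ small enough. ∎

### 3.3 Ordered limit sets

The following is a form of Hirsch's description of chain transitive sets [9]. We include a proof that uses no smoothness. Its fixed-point step is in the manner of Dancer and Hess [10].

**Lemma 6.** *Let $(X_j)$ be bounded, with $X_{j+1}-\varphi X_j\to0$ and limit set $\Lambda$. If some equilibrium $p\in\Lambda$ is comparable with every point of $\Lambda$, then $\Lambda$ is a totally ordered set of equilibria. In particular, this holds if $\Lambda$ has a least or a greatest element.*

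*Proof.* We have $\varphi\Lambda=\Lambda$. A least or greatest element is therefore fixed by $\varphi$, which explains the last sentence.

*Step 1.* Let $q\in\Lambda$ be an equilibrium and let $y\in\Lambda$ satisfy $y\gg q$. We find equilibria $q'\in\Lambda$, arbitrarily near $q$, with $q\ll q'\ll y$.

For small $r>0$, every point of the simplex $\{x\ge q:\sum_i(x-q)^i=r\}$ is $\ll y$. Apply Brouwer's theorem on this simplex to
$$x\mapsto q+\frac{r(\varphi x-q)}{\sum_i(\varphi x-q)^i}.$$
It gives $q'\gg q$ with $\varphi q'-q=\lambda(q'-q)$ for some $\lambda>0$. If $\lambda>1$, then $q'$ is a floor strictly below $y$, so $\Lambda\ge q'$, contradicting $q\in\Lambda$. If $\lambda<1$, then $q'$ is a ceiling strictly above $q$, contradicting $y\in\Lambda$. So $q'$ is an equilibrium.

For infinitely many $j$ we have $X_j\le q'$ and $X_{j+1}\not\le q'$. By (4), the only possible limit point of these $X_j$ is $q'$. Hence $q'\in\Lambda$.

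*Step 2.* We show that this $q'$ is comparable with all of $\Lambda$. Step 1 and its mirror image give equilibria $q_-\ll q'\ll q_+$ arbitrarily near $q'$. By (4), $\varphi$ maps the closed set $U=\{x\ge q_-\}\cup\{x\le q_+\}$ into its interior. The bounded sequence $X_j$ visits $U$ infinitely often, so by compactness it eventually stays there. Now let $q_\pm\to q'$.

*Step 3.* Let $J$ be the set of equilibria in $\Lambda$ that are comparable with all of $\Lambda$. It is compact, totally ordered and contains $p$. Take $y\in\Lambda$, say with $y\ge p$, and let $q$ be the largest element of $J$ below $y$.

Suppose $q\ne y$, and write $y=\varphi y'$ with $y'\in\Lambda$. Comparability forces $y'\ge q$, so $y\gg q$ by (4). Steps 1 and 2 then contradict the maximality of $q$. Thus $\Lambda=J$. ∎

## 4 Stochastic Approximation Setting

### 4.1 Basic estimates

Let $t_n=\sum_{i<n}a(i)$ and $n_j=\min\{n:t_n\ge j\}$. Block $j$ consists of the steps from $n_j$ to $n_{j+1}$. Define
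$$X_j=x_{n_j},\qquad \mathcal G_j=\mathcal F_{n_j},\qquad \sigma_j=(n_j+1)^{-\omega/2},\qquad \kappa_*=\frac{\omega}{2(1-\omega)}\in(\tfrac12,\infty].$$
For large $j$, block $j$ has of order $\sigma_j^{-2}$ steps, each of size of order $\sigma_j^2$. The sequence $\sigma_j$ is nonincreasing, and $\sigma_j/\sigma_{j+1}$ is bounded. If $\omega<1$, then $\sigma_j\asymp j^{-\kappa_*}$. If $\omega=1$, then $\sigma_k\le Ce^{-c(k-j)}\sigma_j$ for $k\ge j$.

Let $S_j$ be the largest norm of a partial sum of $a(n)M_{n+1}$ from the start of block $j$. By the discrete Gronwall inequality, both $|X_{j+1}-\varphi X_j|$ and the deviations $|x_n-\varphi_{t_n-t_{n_j}}X_j|$ within the block are at most $C(S_j+\sigma_j^2v(X_j))$. Put $\xi_j=C(1+S_j/\sigma_j)$. Whenever $\sigma_jv(X_j)\le1$, and hence eventually almost surely,
$$|X_{j+1}-\varphi X_j|\le\eta_j:=\sigma_j\xi_j,\qquad |x_n-X_j|\le C(v(X_j)+\eta_j)\ \text{ in block }j. \tag{6}$$
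The maximal inequality for sub-Gaussian martingales gives
$$P(\xi_j>r\mid\mathcal G_j)\le Ce^{-cr^2}. \tag{7}$$
By Borel–Cantelli, almost surely
$$\xi_j=O(\sqrt{\log j}),\qquad \sup_{k\ge j}\eta_k=O(\sigma_j\sqrt{\log j}). \tag{8}$$

### 4.2 Displacements produced by the noise

**Lemma 7.** *For every $K$ there is $p_K>0$ such that, for all large $j$, on the event $\sigma_jv(X_j)\le1$,*
$$P(X_{j+1}\ge\varphi X_j+K\sigma_j\mathbf 1\mid\mathcal G_j)\ge p_K .$$

*Proof.* Condition on $\mathcal G_j$ and fix $K'$. Within block $j$, tilt the conditional law of $M_{n+1}$ by $\exp(\theta_n\cdot M_{n+1})$, where $\theta_n=K'\sigma_j\Sigma_n^{-1}\mathbf 1$. Call the resulting measure $Q$.

By (A3), for large $j$ the tilted conditional means are $K'\sigma_j\mathbf 1+O(K'^2\sigma_j^2)$ and the second moments are bounded. Each step contributes $O(K'^2\sigma_j^2)$ to the relative entropy $H$ of $Q$ with respect to $P$. Thus $H\le CK'^2$.

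Let $G$ be the event that all partial sums of $a(n)(M_{n+1}-K'\sigma_j\mathbf 1)$ in the block have norm at most $C_0\sigma_j$. By Doob's inequality, there is $C_0$, independent of $K'$, such that $Q(G)\ge1/2$ for large $j$.

On $G$, the point $X_{j+1}$ is within $C\sigma_j$ of the endpoint of the Euler scheme for $h+K'\sigma_j\mathbf 1$. By (3), the excess $D_n\ge0$ of that scheme over the Euler scheme for $h$ satisfies
$$D_{n+1}\ge(1-a(n)/2)D_n+a(n)K'\sigma_j\mathbf 1 .$$
It therefore ends above $K'\sigma_j\mathbf 1/2$. Hence $X_{j+1}\ge\varphi X_j+(K'/2-C)\sigma_j\mathbf 1$ on $G$, and we take $K'=2(K+C)$. The entropy inequality $Q(G)\log(1/P(G))\le H+\log2$ bounds $P(G)$ from below. ∎

By (7), we can fix $K_0$ so that, with conditional probability at least $1/2$ given $\mathcal G_{j+1}$,
$$\xi_k\le K_0\sqrt{\log(2+k-j)}\qquad\text{for all }k>j. \tag{9}$$
Call a sequence $(Z_k)_{k>j}$ *$j$-tame* if
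$$|Z_{k+1}-\varphi Z_k|\le K_0\sigma_k\sqrt{\log(2+k-j)}\qquad\text{for all }k>j.$$
Call $j$ *$(K,i,r)$-exposed* if every $j$-tame sequence with $Z_{j+1}\ge\varphi X_j+K\sigma_j\mathbf 1$ has $\liminf_kZ_k^i\ge r$. Whether $j$ is exposed depends only on $j$ and $X_j$, although we will verify it using the later path.

**Lemma 8.** *Almost surely, for all $K$, $i$ and $r>\liminf_kX_k^i$, only finitely many $j$ are $(K,i,r)$-exposed.*

*Proof.* It suffices to treat rational $K$ and $r$. For an integer $R$, consider the event
$$G=\{\liminf_k X_k^i<r,\ \sup_kv(X_k)\le R\}.$$
Being exposed means that $\varphi X_j$ belongs to a deterministic set $U_j$ that is closed upward in the order. It implies the $\mathcal G_j$-measurable event $\varphi X_j+\sigma_j\mathbf 1\in\operatorname{int}U_j$.

Suppose this event holds, $j$ is large, and $v(X_j)\le R$. With conditional probability at least $p_{K+1}/2$, we have both $X_{j+1}\ge\varphi X_j+(K+1)\sigma_j\mathbf 1$ and (9). In that case $G$ fails, since on $G$ the sequence $(X_k)_{k>j}$ would be $j$-tame by (6). So $P(G\mid\mathcal G_j)\le1-p_{K+1}/2$.

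By Lévy's zero–one law, $P(G\mid\mathcal G_j)\to1$ almost surely on $G$. Hence only finitely many $j$ are exposed on $G$. Take the union over $R$. ∎

### 4.3 Times followed by moderate noise

Call $j$ *$K$-quiet* if $\xi_k\le K+k-j$ for all $k\ge j$.

**Lemma 9.** *For every $\varepsilon>0$ there is $K$ such that almost surely, for all large $N$, every interval of $\ell=\lceil\varepsilon\log N\rceil$ indices in $[1,N]$ contains at most $\varepsilon\ell$ indices that are not $K$-quiet.*

*Proof.* By (8), for large $N$ and $j\le N$, the defining inequality holds whenever $k\ge j+\ell$. For $K\ge1$, a given $k$ violates it for at most $Y_k=\xi_k1_{\{\xi_k>K\}}$ values of $j$. It therefore suffices to bound sums of $2\ell$ consecutive $Y_k$.

Given $\lambda$, (7) lets us choose $K$ with $E[e^{\lambda Y_k}\mid\mathcal G_k]\le2$. Such a sum then exceeds $\varepsilon\ell$ with probability at most $4^\ell e^{-\lambda\varepsilon\ell}$. This is at most $N^{-3}$ if $\lambda$ is large. A union bound and Borel–Cantelli finish the proof. ∎

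## 5 Convergence Proof

Fix a sample path on which the almost sure statements above and their mirror images hold. Let $\Lambda$ be the limit set of $(X_j)$, and let $\mathcal E$ be the event that $\Lambda$ has neither a least nor a greatest element.

- First, we show that the drift decays at a polynomial rate on $\mathcal E$.
- Then we deduce parts (a) and (b) of Theorem 2.
- Finally, we use the additional smoothness to prove part (c).

### 5.1 Decay of the drift

**Proposition 10.** *Let $0<\kappa<\kappa_*$. Almost surely on $\mathcal E$, $v(X_j)=O(j^{-\kappa})$.*

*Proof.* Put $\underline x=\inf\Lambda$, $\overline x=\sup\Lambda$ and $\rho_j=v(X_j)/\sigma_j$. Neither $\underline x$ nor $\overline x$ lies in the compact set $\Lambda$. So there is $\gamma>0$ such that, for all large $j$,
$$\max_i(X_j-\underline x)^i\ge2\gamma,\qquad \max_i(\overline x-X_j)^i\ge2\gamma. \tag{10}$$

*Step 1: if $j$ is large and $\rho_j\ge\log j$, then $\varphi_sX_j$ is mixed for $0\le s\le W$.*

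Suppose not. By Lemma 3(a), $\varphi_{W+1}X_j$ is a floor or a ceiling with margin $c\sigma_j\log j$. By (6) and (8), $X_{j+W+1}$ lies within $O(\sigma_j\sqrt{\log j})$ of this point. It is therefore itself a floor or a ceiling, with a margin exceeding all later errors. The sequence then stays above it forever, or below it forever. Both contradict (10).

Call $N$ *persistent* if
$$v(X_N)\ge N^{-\kappa}\qquad\text{and}\qquad v(\varphi_kX_N)\ge v(X_N)/4\quad(k=1,\dots,W).$$
Steps 2 and 3 show that only finitely many $N$ are persistent.

*Step 2: choice of an earlier time $j$.*

Let $N$ be large and persistent. Then $\rho_N\ge N^\nu$ for a fixed $\nu>0$. Let $j_0$ be the last index before $N$ with $\rho_{j_0}\le\log N$. It exists for large $N$, and $j_0\to\infty$ as $N\to\infty$.

By (2), (6) and (8), there is a deterministic $D>1$ with $\rho_{k+1}\le D\max(\rho_k,\log N)$ for $j_0\le k<N$. Consequently,
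$$\log N<\rho_k\le D^{k-j_0}\log N\quad(j_0<k\le N),\qquad N-j_0\ge\frac{\nu\log N}{2\log D}. \tag{11}$$

Put $\mu=\sqrt{1+c_2}$ and $\ell=\lceil\varepsilon\log N\rceil$, where $\varepsilon>0$ is small in terms of $\nu,\mu,D$. We count, as in Pliss's lemma [11], the indices $j\in(j_0,j_0+\ell]$ that satisfy
$$\rho_k\ge\mu^{-(k-j)}\rho_j\qquad(j\le k\le N). \tag{12}$$
Let $G(j)=\min_{j\le k\le N}\mu^k\rho_k$. If (12) fails, then $G(j+1)=G(j)$. If it holds, then $G(j+1)\le D\mu G(j)$. By (11), $G(j_0+\ell+1)/G(j_0+1)\ge\mu^\ell/D$. The number of indices satisfying (12) is thus at least
$$\frac{\ell\log\mu-\log D}{\log(D\mu)}>\varepsilon\ell .$$
By Lemma 9, one of them is $K$-quiet, with $K$ independent of $N$. Fix this $j$.

*Step 3: the index $j$ is exposed.*

By Step 1 and persistence, Lemma 4 applies to $y=X_N$. Suppose it gives a floor $b$. If it gives a ceiling, use the mirror image of what follows.

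Choose $K_1\ge1$ so that
$$K+q+K_0\sqrt{\log(2+q)}\le c_2K_1\mu^{q-2}\qquad\text{for all }q\ge1, \tag{13}$$
and put $K_2=K+2DK_1$. Define
$$w_k=\min\{W,\ K_1\mu^{2(k-j-1)}/\rho_j\}\qquad(j<k\le N).$$
By (11) and the smallness of $\varepsilon$, we have $w_{j+1}\le1$ and $w_N=W$ for large $N$.

Let $Z$ be any $j$-tame sequence with $Z_{j+1}\ge\varphi X_j+K_2\sigma_j\mathbf 1$. We claim that
$$Z_k\ge\varphi_sX_k\qquad(0\le s\le w_k,\ j<k\le N). \tag{14}$$
For $k=j+1$, quietness gives $Z_{j+1}\ge X_{j+1}+2DK_1\sigma_j\mathbf 1$. This suffices, because for $s\le w_{j+1}$,
$$|\varphi_sX_{j+1}-X_{j+1}|\le2w_{j+1}\rho_{j+1}\sigma_{j+1}\le2DK_1\sigma_j .$$
For the induction step, note that $w_{k+1}\le(1+c_2)w_k$. By Step 1 and Lemma 5, it is enough to check that
$$\xi_k+K_0\sqrt{\log(2+k-j)}\le c_2w_k\rho_k .$$
If $w_k=W$, the left side is $O(\sqrt{\log N})$ and the right side is at least $c_2\log N$. Otherwise the right side is at least $c_2K_1\mu^{k-j-2}$ by (12), and quietness and (13) apply. This proves (14).

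In particular, $Z_N\ge b$. The margin of $b$ is at least $c_1N^{-\kappa}$, which exceeds all later errors of $Z$ because $\kappa<\kappa_*$. So $Z_k\ge b$ for all $k\ge N$.

For some integer $0\le l\le W$ we have $b\ge\varphi_lX_N=X_{N+l}+o(1)$. By (10), $b^i\ge\underline x^i+\gamma$ for some $i$. Hence $j$ is $(K_2,i,\underline x^i+\gamma)$-exposed. Since $K_2$ is independent of $N$ and $j\to\infty$, Lemma 8 and its mirror image allow only finitely many persistent $N$.

*Step 4: conclusion.*

Put $u_j=j^\kappa v(X_j)$. For large $j$ we have $u_{j+1}\le3\max(u_j,1)$. If $u_j\ge1$, the failure of persistence, together with (6) and (8), gives some $1\le k\le W$ with $v(X_{j+k})\le v(X_j)/3$. For this $k$, $u_{j+k}\le u_j$. So $u_j$ is bounded along a sequence of indices with gaps at most $W$, and hence is bounded. ∎

### 5.2 Convergence for Lipschitz drifts

*Proof of Theorem 2(a).* On $\mathcal E$, Proposition 10 gives $v(X_j)\to0$. Off $\mathcal E$, Lemma 6 gives the same conclusion. By (6), $h(x_n)\to0$. ∎

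It follows that $X_{j+1}-X_j\to0$. Thus $\Lambda$ is connected, and it is also the limit set of $(x_n)$.

Off $\mathcal E$, the set $\Lambda$ is therefore a single point or an ordered arc of equilibria. Parametrize such an arc by its first coordinate, as $p(s)$ for $s$ in a compact interval $I$. By (4),
$$m(s'-s)\mathbf 1\le p(s')-p(s)\le m^{-1}(s'-s)\mathbf 1\qquad(s\le s'). \tag{15}$$

*Proof of Theorem 2(b).* If $\omega>2/3$, then $\kappa_*>1$ and $\sum_j\eta_j<\infty$. On $\mathcal E$, Proposition 10 with $\kappa>1$ gives $\sum_j|X_{j+1}-X_j|<\infty$. Then $\Lambda$ is a single point, contrary to the definition of $\mathcal E$. So $P(\mathcal E)=0$.

Suppose $\Lambda$ is a nontrivial arc. By (15), $X_j\le p(s)$ implies $X_{j+1}\le p(s+\eta_j/m)$, as long as the parameter stays in $I$. At arbitrarily late times, $X_j$ lies below the midpoint of the arc. Since $\sum_j\eta_j<\infty$, the sequence cannot afterwards approach the top of the arc. This is a contradiction. ∎

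### 5.3 Convergence for drifts with a Hölder derivative

We prove Theorem 2(c). By (A5), $Dh(x)$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its eigenvalue $\lambda(x)$ of largest real part is real and simple. It has positive right and left eigenvectors $\chi(x)$ and $\psi(x)$, which we normalize by $\chi^1=1$ and $\psi\cdot\chi=1$. These are locally $\alpha$-Hölder functions of $x$.

*Step 1: $P(\mathcal E)=0$.*

This step is the linear instability argument of [3, 4], carried out under our assumptions. On $\mathcal E$, the set $\Lambda$ is a connected set of equilibria with more than one point. No $p\in\Lambda$ is isolated, so $Dh(p)$ is singular and $\lambda(p)\ge0$.

If $\lambda(p)=0$, the kernel is spanned by $\chi(p)\gg0$. All points of $\Lambda$ near $p$ are then comparable with $p$. By (4), the points of $\Lambda$ comparable with $p$ form an open and closed subset, which must be all of $\Lambda$. Lemma 6 now contradicts $\mathcal E$. So $\lambda>0$ on $\Lambda$.

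By compactness, there is an integer $T$ with $e^{TDh(p)}\mathbf 1\ge5\cdot\mathbf 1$ for all $p\in\Lambda$. Since $\varphi_T$ is $C^1$, there is $r_0>0$ such that, for all large $k$,
$$\varphi_T(X_k+r\mathbf 1)\ge\varphi_TX_k+4r\mathbf 1\qquad(0\le r\le r_0).$$

By Lemma 9, for some $K$ there are infinitely many $K$-quiet indices. Let $j$ be a large one, and let $Z$ be $j$-tame with $Z_{j+1}\ge\varphi X_j+(K+K_1)\sigma_j\mathbf 1$. Over the $T$ steps starting at $k=j+1+qT$, the accumulated errors of $X$ and $Z$ are at most $C(1+q)\sigma_j$, where $C$ depends only on $K,K_0,T$. They also tend to zero as $j\to\infty$, uniformly in $q$. For large $K_1$, induction on $q$ therefore gives
$$Z_k\ge X_k+\min(r_0,\,2^qK_1\sigma_j)\mathbf 1\qquad(k=j+1+qT).$$
Applying (4) at the intermediate times, we get $\liminf Z_k^1\ge\liminf X_k^1+e^{-T/2}r_0$. So all large $K$-quiet indices are exposed with the same parameters. This contradicts Lemma 8.

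*Step 2: the iterates cannot cross an ordered arc.*

The condition $\omega>2/(3+\alpha)$ is equivalent to $(1+\alpha)\kappa_*>1$. Hence $\sum_j\eta_j^{1+\alpha}<\infty$.

Suppose $\Lambda=p(I)$ is a nontrivial arc, and put $s_j=X_j^1$. There are arbitrarily late *crossings*: stretches of indices during which $s_j$ stays in the middle third of $I$ and increases by at least $|I|/4$. Along these crossings, $\Delta_j=|X_j-p(s_j)|$ tends to zero.

Let $g_j$ be the least value of $r'-r$ with $p(r)\le X_j\le p(r')$. By (15), $m\Delta_j\le g_j\le2\Delta_j/m$. By (4) and (15),
$$p\big(r+m^2(s_j-r)\big)\le\varphi X_j\le p\big(r'-m^2(r'-s_j)\big).$$
Therefore $g_{j+1}\le(1-m^2)g_j+2\eta_j/m$. Young's convolution inequality shows that, as the crossings get later,
$$\sum_{j\in\text{crossing}}R_j\to0,\qquad\text{where }R_j=(\Delta_j+\eta_j)^{1+\alpha}. \tag{16}$$

Since $h$ vanishes on the arc, $Dh(p(s))(p(s')-p(s))=O(|s'-s|^{1+\alpha})$. By (15), $Dh(p(s))$ thus has a positive null vector, so $\lambda(p(s))=0$. It is also injective, uniformly in $s$, on vectors with first coordinate zero. Consequently,
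$$p(s')-p(s)=(s'-s)\chi(p(s))+O(|s'-s|^{1+\alpha}),\qquad \psi(p(s))\cdot h(x)=O(|x-p(s)|^{1+\alpha}). \tag{17}$$

Define the corrected position along the arc by
$$\Theta_j=s_j+\psi(p(s_j))\cdot(X_j-p(s_j)).$$
By (6), the iterates in block $j$ are within $O(\Delta_j+\eta_j)$ of $p(s_j)$. Also $S_j=O(\eta_j)$. Using (17) and the Hölder continuity of $\psi$, we obtain
$$\Theta_{j+1}-\Theta_j=\psi(p(s_j))\cdot(X_{j+1}-X_j)+O(R_j)=\psi(X_j)\cdot\sum_{n=n_j}^{n_{j+1}-1}a(n)M_{n+1}+O(R_j).$$

The vector $\psi(X_j)$ is $\mathcal G_j$-measurable, is bounded along the path, and does not depend on the random arc. Since $\sum_n a(n)^2<\infty$, the sum of the first terms on the right, taken over all $j$, converges almost surely. Together with (16), this shows that $\Theta_j$ changes by $o(1)$ over a late crossing.

But $\Theta_j-s_j\to0$ along the crossings, and $s_j$ changes by at least $|I|/4$ over each one. This is a contradiction. Hence $\Lambda$ is a single point, and $x_n$ converges to an equilibrium almost surely. ∎
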